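\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\Pseq}{P_{\mathrm{seq}}}
\newcommand{\Palg}{P_{\mathrm{alg}}}
\newcommand{\Pb}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Exact recovery below the threshold in Gaussian weighted block models and planted dense subgraphs: The optimal success probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian weighted stochastic block model, the best possible probability of exact recovery is known to tend to one when the signal-to-noise ratio (SNR) exceeds $1$, and to zero when it is below $1$. We determine this probability up to a factor $1+o(1)$ for every $\SNR>\frac13$. For $\frac13<\SNR<1$ it is stretched-exponentially small and equals
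\[
(1+o(1))\sqrt{\tfrac{\pi}{2}\,n\,(1-\Phi(\lambda))}\;\Phi(\lambda)^n,\qquad \lambda=\sqrt{2\,\SNR\log n}.
\]
A polynomial-time algorithm attains this value, including the leading constant. The constant $\frac13$ is sharp: for $0<\SNR\leqslant\frac13$ the optimum is smaller than the displayed expression by a factor $\exp(\Theta(n^{1-3\SNR}\sqrt{\log n}))$, and the algorithm loses a factor of the same form. We prove the corresponding results for a planted dense subgraph on $\gamma n$ vertices, with $\gamma\,\SNR$ in place of $\SNR$.
\end{abstract}

\section{Introduction and related works}

Exact recovery of two communities has a sharp threshold \cite{ABH,MNS}. Pandey and Kulkarni \cite{PK} studied it for Gaussian edge weights. For two symmetric communities they proved that maximum likelihood succeeds with probability tending to zero if $\SNR<1$, and that maximum likelihood, a semidefinite program and a spectral method succeed with probability tending to one if $\SNR>1$. For a planted dense subgraph they proved impossibility for $\gamma\SNR<\frac34$ and possibility for $\gamma\SNR>1$.

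The threshold in the second model is $\gamma\SNR=1$, by Hajek, Wu and Xu \cite{HWX}, and a spectral method attains it \cite{DGMS}. In the closely related $\mathbb Z_2$ synchronization problem, semidefinite programming attains the threshold \cite{Ban}, with a second-order refinement in \cite{FC}. The work closest to ours is that of Esposito \cite{Esp}. It expresses the optimal success probability through maximal leakage and derives finite-sample bounds and a strong converse for the symmetric model, in terms of Gaussian extreme-value probabilities.

We ask for the success probability itself, with vanishing \emph{relative} error, and for an efficient algorithm attaining it. Below the threshold this requires control of the likelihood on an event of probability $\exp(-n^{\Omega(1)})$. To our knowledge, such asymptotics were not known at any fixed SNR below the threshold, and the transition at $\frac13$ is new.

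\section{The two Gaussian weighted models: description}

Fix $\gamma\in(0,1)$, let $n_+=\gamma n$ and $n_-=n-n_+$ be integers, and draw $x^*$ uniformly from
\[
\Theta=\{x\in\{\pm1\}^n:\ \#\{i:x_i=1\}=n_+\}.
\]
We observe a symmetric matrix $A$ with zero diagonal. Given $x^*$, its entries above the diagonal are independent Gaussians with variance $\tau^2$ and mean $\mu_1$ or $\mu_2$. The parameters are known and $\mu_1>\mu_2$.
\begin{itemize}
\item In the \emph{stochastic block model} (GWSBM), $\gamma=\frac12$ and the mean is $\mu_1$ exactly when $x_i^*=x_j^*$. An estimator succeeds if it returns $\pm x^*$.
\item In the \emph{planted dense subgraph model} (GWPDSM), the mean is $\mu_1$ exactly when $x_i^*=x_j^*=1$. An estimator succeeds if it returns $x^*$.
\end{itemize}
Let $\Popt$ be the largest success probability of any estimator. It is attained by the maximum likelihood estimator (MLE). Relabeling the vertices at random turns an average success probability into a worst-case one, so $\Popt$ is also the minimax value.

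Write $\phi$, $\Phi$ and $\Pb=1-\Phi$ for the standard normal density, distribution function and tail. With $\delta=(\mu_1-\mu_2)/\tau$, put
\[
\lambda^2=\begin{cases}\delta^2(n-2)/4&\text{in the GWSBM,}\\ \delta^2(\gamma n-1)/4&\text{in the GWPDSM,}\end{cases}
\qquad p=\phi(\lambda),\qquad \Delta=n\lambda p^3 .
\]
The \emph{critical scaling} of \cite{PK} is $(\mu_1,\mu_2)=(\alpha,\beta)\sqrt{\log n/n}$ with $\alpha,\beta,\tau$ fixed and $\SNR=(\alpha-\beta)^2/(8\tau^2)$. Let $s=\SNR$ in the GWSBM and $s=\gamma\SNR$ in the GWPDSM. In this scaling
\begin{equation}\label{eq:scale}
\lambda^2=2s\log n\,(1+O(1/n)),\qquad \Delta\asymp n^{1-3s}\sqrt{\log n}.
\end{equation}

Our benchmark is the \emph{sequence model}, where one observes $\lambda x^*+Z$ with $Z\sim N(0,I_n)$. Its MLE selects the $n_+$ largest coordinates and returns $x^*$ with probability
\begin{equation}\label{eq:seq}
\Pseq(\lambda)=\int_{\mathbb R} n_+\phi(\lambda-u)\,\Phi(\lambda-u)^{n_+-1}\,\Phi(\lambda+u)^{n_-}\,du .
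\end{equation}

\section{The two Gaussian weighted models: results and proof sketch}

There are positive constants $c,C,\lambda_0$, depending only on $\gamma$, such that the next three theorems hold in both models as $n\to\infty$, uniformly over $\lambda_0\leqslant\lambda\leqslant\log n$. This range contains the critical scaling at every $\SNR>0$.

\begin{theorem}[\textbf{Statistical impossibility}]\label{thm:upper}
$\Popt\leqslant\Pseq(\lambda)\exp(-c\Delta+o(1))$.
\end{theorem}

\begin{theorem}[\textbf{Statistical possibility}]\label{thm:lower}
$\Popt\geqslant\Pseq(\lambda)\exp(-C\Delta-o(1))$.
\end{theorem}

The algorithm follows the familiar plan of a rough estimate followed by local improvement \cite{ABH,MNS}. A \emph{swap} exchanges a label $+1$ with a label $-1$.
\begin{enumerate}
\item Compute a leading eigenvector $u$ of the compression of $A$ to $\one^\perp$. Round each of $u$ and $-u$ to an element of $\Theta$ by giving the label $+1$ to its $n_+$ largest coordinates. Keep the candidate with larger likelihood.
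\item While some swap increases the log-likelihood by more than $1/n$, perform one. Stop after at most $n^3$ swaps.
\end{enumerate}
Let $\Palg$ be the success probability of this polynomial-time algorithm.

\begin{theorem}[\textbf{Local search attains the optimal probability}]\label{thm:alg}
$\Palg\geqslant\Popt\exp(-C\Delta-o(1))$.
\end{theorem}

\begin{corollary}[\textbf{The probability of exact recovery}]\label{cor:main}
Consider either model in the critical scaling. Put $\lambda_*=\sqrt{2s\log n}$ and
\[
F_n=\Big(\pi\sqrt{\gamma(1-\gamma)}\;n\,\Pb(\lambda_*)\Big)^{1/2}\,
\max_{u\in\mathbb R}\ \Phi(\lambda_*-u)^{\gamma n}\,\Phi(\lambda_*+u)^{(1-\gamma)n}.
\]
For $\gamma=\frac12$ the maximum equals $\Phi(\lambda_*)^n$. Both $P=\Popt$ and $P=\Palg$ satisfy the following.
\begin{enumerate}
\item[(i)] If $s\geqslant1$, then $P\to1$.
\item[(ii)] If $\frac13<s<1$, then $P=(1+o(1))F_n$.
\item[(iii)] If $0<s\leqslant\frac13$, then $\log(F_n/P)\asymp n^{1-3s}\sqrt{\log n}$. In particular $P/F_n\to0$.
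\end{enumerate}
For every $0<s<1$ we have $-\log P\sim n^{1-s}\sqrt{\gamma(1-\gamma)/(\pi s\log n)}$.
\end{corollary}

We outline the proofs. The success probability is an exponential moment of a Gaussian maximum, and it increases with the distances between the signals. These facts go back to Balakrishnan \cite{Bal} and Slepian \cite{Sle}. In both models, labelings that are $k$ swaps apart have squared distance $8\lambda^2k-bk(k-1)$, with $b\asymp\lambda^2/n$. The sequence model has $b=0$, so it is easier.

To gain the factor $e^{-c\Delta}$ in Theorem~\ref{thm:upper}, we use one step of replica symmetry breaking. The method is Guerra's \cite{Gue}, in the Poisson form of \cite{ASS}, and perturbing the replica symmetric bound in this way is an idea of Toninelli \cite{Ton}. For the Sherrington--Kirkpatrick model, related exponential moments are known to leading exponential order at fixed parameters \cite{Tal,CGKLM}. That precision does not suffice here.

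The main step for Theorems~\ref{thm:lower} and~\ref{thm:alg} is Lemma~\ref{lem:rigid}. It concerns the rare event that $x^*$ maximizes the likelihood. Outside a negligible part of that event, all serious competitors of $x^*$ lie within $m\asymp np^2+\log n$ swaps of it. At this scale the distances exceed those of a sequence model of strength $\lambda(1-O(m/n))$. The Gaussian comparison can therefore be reversed, at a cost $\exp(O(\lambda pm))$. The same lemma shows that local maxima near $x^*$ lose only $O(\Delta)+o(1)$ in log-likelihood. Thus the algorithm does not need to find the MLE.

\section{A comparison of the two models and conclusion}

At $\gamma=\frac12$, it was shown in \cite{PK} that the planted subgraph is strictly harder to recover than the symmetric partition. Corollary~\ref{cor:main} makes the comparison exact. For every $s>\frac13$, the GWSBM at $\SNR=s$ and the GWPDSM at $\SNR=2s$ have optimal success probabilities whose ratio tends to one. In this range neither model has an information-computation gap, even by a constant factor in the success probability.

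For $s\leqslant\frac13$ we have found the order of $\log(F_n/\Popt)$ but not its leading constant. We also do not know whether an efficient algorithm attains $(1-o(1))\Popt$ there.

\section{Organization}

Section~\ref{sec:mle} contains the tools common to both models. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:alg} prove Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:alg}, and Section~\ref{sec:cor} proves the corollary.

The constants $c,C$ depend only on $\gamma$ and may change from line to line. We choose $\lambda_0$ after all other constants and then take $n$ large. In particular, $1/\lambda$ and $\lambda^2p$ are as small as we wish. Each lemma holds for all strengths between a large constant and $\log n$, so it may also be used at strengths in $[\lambda/2,\lambda]$.

\section{Maximum likelihood estimation}\label{sec:mle}

\subsection{Distances and Gaussian comparison}

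A \emph{Gaussian experiment} consists of observing $Y=\nu(x)+N$, with $x\in\Theta$ and $N$ a standard Gaussian vector. Write $\PP_x,\E_x$ for its law and expectation, and $\E_0$ for expectation when $Y=N$. The likelihood ratio
\[
L(x)=\exp\big(\langle\nu(x),Y\rangle-\tfrac12\|\nu(x)\|^2\big)
\]
satisfies $\E_x[h]=\E_0[L(x)h]$. Our models have this form with $Y=(A_{ij}/\tau)_{i<j}$. Put $\chi=2$ in the GWSBM, where $L(x)=L(-x)$, and $\chi=1$ in the GWPDSM. Then
\begin{equation}\label{eq:succ}
\PP[\hat x\text{ succeeds}]=\frac{\chi}{|\Theta|}\E_0L(\hat x),\qquad \Popt=\frac{\chi}{|\Theta|}\E_0\max_{x\in\Theta}L(x).
\end{equation}

Let $k(x,x')$ be half the Hamming distance, and fix $\varepsilon=\gamma/64$.

\begin{definition}
A \emph{$(\lambda,b)$-model}, where $0\leqslant b\leqslant\lambda^2/(\varepsilon n)$, is a Gaussian experiment on $\Theta$ with
\[
\|\nu(x)-\nu(x')\|^2=f(k(x,x')),\qquad f(k)=8\lambda^2k-bk(k-1).
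\]
\end{definition}

Counting the entries whose mean changes gives $f(k)=2\delta^2k(n-2k)$ in the GWSBM and $f(k)=\delta^2k(2\gamma n-1-k)$ in the GWPDSM. These are $(\lambda,b)$-models with $b=4\delta^2$ and $b=\delta^2$, respectively. In both, $c\lambda^2/n\leqslant b\leqslant\lambda^2/(2\varepsilon n)$, and
\begin{equation}\label{eq:flow}
f(k)\geqslant4\lambda^2k\quad\text{for all possible $k$ in the GWPDSM, and for $k\leqslant n/4$ in the GWSBM.}
\end{equation}
The sequence model is a $(\lambda,0)$-model.

In any Gaussian experiment, $\log(L(x)/L(x'))$ has law $N(d/2,d)$ under $\PP_x$, where $d=\|\nu(x)-\nu(x')\|^2$. It is at most $t$ with probability at most $e^{t/2-d/8}$. By a union bound, with $\PP_x$-probability at least $1-e^{-n}$,
\begin{equation}\label{eq:far}
\log\frac{L(x)}{L(x')}>\frac{\varepsilon\lambda^2n}{8}\quad\text{for all $x'$ with }\|\nu(x)-\nu(x')\|^2\geqslant\varepsilon\lambda^2n .
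\end{equation}

The next lemma is a form of Slepian's inequality. We will need its remainder term.

\begin{lemma}\label{lem:comp}
Let $G^0,G^1$ be independent centered Gaussian processes on a finite set, and let $D_j(x,x')=\Var(G^j(x)-G^j(x'))$. Fix $q>1$ and weights $w_x\geqslant0$, not all zero. Put
\begin{gather*}
G_t=\sqrt t\,G^1+\sqrt{1-t}\,G^0,\qquad L_t(x)=w_xe^{G_t(x)-\frac12\Var G_t(x)},\\
\Psi_t=\Big(\sum_xL_t(x)^q\Big)^{1/q},\qquad \pi_x=L_t(x)^q/\Psi_t^q .
\end{gather*}
Then
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E\Psi_t=\frac{q-1}{4}\,\E\Big[\Psi_t\sum_{x,x'}\pi_x\pi_{x'}(D_1-D_0)(x,x')\Big].
\end{equation}
In particular, $D_0\leqslant D_1$ implies $\E\max L_0\leqslant\E\max L_1$.
\end{lemma}

\begin{proof}
As a function of the exponents, $\Psi$ has derivatives $\partial_x\Psi=\Psi\pi_x$ and $\partial_x\partial_{x'}\Psi=\Psi(q\pi_x\one_{x=x'}-(q-1)\pi_x\pi_{x'})$. Let $K$ be the covariance of $G^1$ minus that of $G^0$. Gaussian integration by parts gives
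\[
\frac d{dt}\E\Psi_t=\frac12\E\Big[\sum_{x,x'}K_{xx'}\partial_x\partial_{x'}\Psi-\sum_xK_{xx}\partial_x\Psi\Big]
=\frac{q-1}{2}\E\Big[\Psi_t\Big(\sum_x\pi_xK_{xx}-\sum_{x,x'}\pi_x\pi_{x'}K_{xx'}\Big)\Big].
\]
This is \eqref{eq:deriv}. For the last claim, let $q\to\infty$.
\end{proof}

\subsection{The sequence model}

Let $I_\pm=\{i:x_i^*=\pm1\}$. Call a vector $V$ \emph{separated} if $\min_{I_+}V_i+\min_{I_-}V_j\geqslant0$. Separated vectors form a convex set, and $\Pseq(\lambda)=\PP[\lambda\one+Z\text{ is separated}]$. We use Pr\'ekopa's theorem \cite{Pre} in the following form: for a convex set $\mathcal K$, the function $v\mapsto\PP[v+Z\in\mathcal K]$ is log-concave.

\begin{lemma}\label{lem:seq}
The following hold, and remain true if $n_+$ and $n_-$ are each reduced by at most a half.
\begin{enumerate}
\item[(a)] $\Pseq(\lambda)\geqslant\Phi(\lambda)^n\geqslant e^{-n/20}$.
\item[(b)] $\Pseq(\lambda+h)\leqslant\Pseq(\lambda)e^{Cnph}$ for $h\geqslant0$, and $\Pseq(\lambda-h)\geqslant\Pseq(\lambda)e^{-Cnph}$ for $0\leqslant h\leqslant1/\lambda$.
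\item[(c)] If $n\Pb(\lambda)\geqslant C$, then $\Pseq(\lambda-h)\leqslant\Pseq(\lambda)e^{-cnph}$ for $h\geqslant0$.
\item[(d)] For $k\leqslant\frac12\min(n_+,n_-)$, reducing each of $n_\pm$ by at most $k$ multiplies $\Pseq(\lambda)$ by at most $e^{Ckp}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonnegative vector is separated, which gives (a). A separated vector is nonnegative on $I_+$ or on $I_-$. Hence the convex decreasing function $g=-\log\Pseq$ satisfies
\[
cn\Pb(t)-\log2\leqslant g(t)\leqslant2n\Pb(t)\qquad(t\geqslant0).
\]
On $[\lambda-1/\lambda,\infty)$, convexity gives $-g'\leqslant\lambda g(\lambda-2/\lambda)\leqslant Cnp$. This proves (b).

For (c), use $\Pb(\lambda+M/\lambda)\leqslant e^{-M}\Pb(\lambda)$ with a large constant $M$. It gives $g(\lambda)-g(\lambda+M/\lambda)\geqslant cn\Pb(\lambda)$. By convexity, $-g'\geqslant cnp$ on $(-\infty,\lambda]$.

For (d), write $\Pseq(\lambda)=\E\,\Phi(U)^{n_+}$ with $U=2\lambda+\min_{I_-}Z_j$. By Jensen's inequality, $\E\,\Phi(U)^{n_+-k}\leqslant\Pseq(\lambda)^{1-k/n_+}$. Doing the same on the other side shows that $g(\lambda)$ decreases by at most $(k/n_++k/n_-)g(\lambda)\leqslant Ckp$.
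\end{proof}

\section{Statistical impossibility}\label{sec:upper}

\subsection{First step -- comparison with the sequence model}

In the GWSBM we may restrict to labelings with $x_1=1$. This replaces $n_+$ by $n_+-1$, removes the factor $\chi$ from \eqref{eq:succ}, and leaves $\Popt$ and $f$ unchanged. In this section $\Theta$, $n_+$ and $\Pseq$ refer to the reduced problem, and $n'=n_++n_-\in\{n-1,n\}$. By Lemma~\ref{lem:seq}(d), returning to the original $\Pseq$ costs a factor at most $e^{Cp}$.

Since $f(k)\leqslant8\lambda^2k$, Lemma~\ref{lem:comp} gives $\Popt\leqslant\Pseq(\lambda)$. If $p<n^{-2/5}$, then $p$ and $\Delta$ are $o(1)$ and Theorem~\ref{thm:upper} follows. From now on assume $p\geqslant n^{-2/5}$. Then $np^2\to\infty$, $n\Pb(\lambda)\to\infty$ and $\lambda p=o(\Delta)$.

\subsection{Second step -- a sharper comparison}

For a small constant $c_0\in(0,1)$ to be chosen, put
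\[
\rho=c_0\lambda p,\qquad y=\frac4\rho,\qquad\lambda_1^2=\lambda^2-\rho^2,\qquad r=\frac12+\frac{4\rho^2}{b},\qquad v=2n'\rho^2-br^2 .
\]
Since $\rho^2/b\to\infty$, we have $br^2\leqslant25\rho^4/b\leqslant Cn\rho^4/\lambda^2$. Therefore
\begin{equation}\label{eq:cost}
v\geqslant0,\qquad ybr^2/4\leqslant Cc_0^3\Delta .
\end{equation}
The inequality $k^2\geqslant2rk-r^2$ gives $f(k)\leqslant8\lambda_1^2k+br^2$.

Let $g_1,g_2,\dots$ be standard Gaussian scalars and $Z,Z^1,Z^2,\dots$ standard Gaussian vectors, all independent of each other and of $N$. On $\Theta\times\mathbb N$ define
\[
G^0(x,j)=\langle\nu(x),N\rangle+\sqrt{v/2}\,g_j,\qquad G^1(x,j)=\langle\lambda_1Z+\rho Z^j,x\rangle .
\]
For equal indices $j$, the increments have variances $f(k)\leqslant8\lambda^2k$. For distinct indices they have variances $f(k)+v\leqslant8\lambda_1^2k+2n'\rho^2$. Thus $D_0\leqslant D_1$.

As weights take the points $w_1>w_2>\cdots$ of an independent Poisson process on $(0,\infty)$ with intensity $yt^{-y-1}dt$. For i.i.d.\ positive marks $\xi_j$ we have $\PP[\max_jw_j\xi_j\leqslant t]=\exp(-t^{-y}\E\xi_1^y)$. As $y>1$, it follows that
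\[
\E\max_jw_j\xi_j=\Gamma(1-1/y)\,(\E\xi_1^y)^{1/y}.
\]
Apply Lemma~\ref{lem:comp} conditionally on the weights, first to finitely many $j$, and use monotone convergence. The result is
\begin{equation}\label{eq:rsb}
|\Theta|\,\Popt\,e^{(y-1)v/4}\leqslant e^{-n'\lambda^2/2}\,\E_Z\Big[\Big(\E_{Z^1}\exp\big(y\max_x\langle\lambda_1Z+\rho Z^1,x\rangle\big)\Big)^{1/y}\Big].
\end{equation}

Let $u$ be the $n_+$-th largest coordinate of $Z$, and let $\hat x\in\Theta$ maximize $\langle Z,x\rangle$. Then
\begin{align*}
\max_x\langle\lambda_1Z+\rho Z^1,x\rangle&\leqslant\lambda_1u(n_+-n_-)+\sum_i|\lambda_1(Z_i-u)+\rho Z_i^1|,\\
\langle Z,\hat x\rangle&=u(n_+-n_-)+\sum_i|Z_i-u| .
\end{align*}
Using $e^{|t|}\leqslant e^t+e^{-t}$ and $(1+t)^{1/y}\leqslant1+t/y$, we get for every real $h$
\[
\big(\E e^{y|h+\rho Z^1_i|}\big)^{1/y}\leqslant e^{y\rho^2/2+|h|}\big(1+y^{-1}e^{-2y|h|}\big).
\]
Insert these bounds in \eqref{eq:rsb}. The factor $\exp(\lambda_1\langle Z,\hat x\rangle-n'\lambda_1^2/2)$ that appears is the likelihood ratio of the sequence model $Y=\lambda_1x^*+Z$. Changing measure gives
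\begin{equation}\label{eq:J}
\Popt\leqslant e^{ybr^2/4}J,\qquad J=\E\Big[\one_{\hat x=x^*}\prod_i\big(1+y^{-1}e^{-2y\lambda_1|Y_i-u|}\big)\Big],
\end{equation}
where $\hat x$ and $u$ are now computed from $Y$.

\subsection{Third step -- the one-dimensional integral}

If $\hat x=x^*$ and $|u|>2\lambda$, then $x_i^*Y_i>2\lambda$ throughout $I_+$ or throughout $I_-$. This event contributes at most $2^n(\Pb(\lambda)^{n_+}+\Pb(\lambda)^{n_-})\leqslant e^{-n}$ to $J$. The rest of $J$ equals
\[
\Big(1+\frac1y\Big)\int_{-2\lambda}^{2\lambda}n_+\phi(\lambda_1-u)H(\lambda_1-u)^{n_+-1}H(\lambda_1+u)^{n_-}du,
\]
where $H(z)=\Phi(z)+y^{-1}\int_0^\infty\phi(z-t)e^{-2y\lambda_1t}dt$.

Put $\eta=\rho^2/(8\lambda)$ and let $|z|\leqslant3\lambda$. We have $\phi(z-t)\leqslant\phi(z)e^{3\lambda t}$ for $t\geqslant0$, and $2y\lambda_1-3\lambda\geqslant y\lambda$. Also $\phi(z+t)\geqslant e^{-\rho^2}\phi(z)\geqslant\phi(z)/2$ for $0\leqslant t\leqslant\eta$. Hence
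\[
H(z)\leqslant\Phi(z)+\frac{\phi(z)}{y^2\lambda}=\Phi(z)+\frac\eta2\phi(z)\leqslant\Phi(z+\eta).
\]
Compare with \eqref{eq:seq}, noting that $\lambda_1+\eta\leqslant\lambda-\rho^2/(4\lambda)$. By Lemma~\ref{lem:seq}(a) and (c),
\[
J\leqslant e^{\rho}\,\Pseq\Big(\lambda-\frac{\rho^2}{4\lambda}\Big)+e^{-n}\leqslant\Pseq(\lambda)\exp\big(\rho-cc_0^2\Delta+o(1)\big).
\]
With \eqref{eq:cost} and \eqref{eq:J}, this gives $\log(\Popt/\Pseq(\lambda))\leqslant(Cc_0^3-cc_0^2)\Delta+\rho+o(1)$, where $c$ and $C$ do not depend on $c_0$. Choose $c_0$ so small that the bracket is negative. Both $\rho$ and the cost $Cp$ of the first step are $o(\Delta)$, so Theorem~\ref{thm:upper} follows. \qed

\section{Statistical possibility}\label{sec:lower}

\subsection{Key step -- competitors of a locally optimal labeling}

Consider any $(\lambda,b)$-model under $\PP_{x^*}$. The letter $S$ denotes a set $S_+\cup S_-$ with $S_\pm\subseteq I_\pm$ and $|S_+|=|S_-|=k\geqslant1$. Let $x^S$ be $x^*$ with its signs reversed on $S$, and define
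\[
X_S=\log\frac{L(x^*)}{L(x^S)},\qquad X_{ij}=X_{\{i,j\}},\qquad T_S=\frac1k\sum_{i\in S_+,\,j\in S_-}X_{ij},\qquad Q_S=T_S-X_S .
\]
Let $\mathcal L$ be the event that $X_{ij}\geqslant0$ for all $i\in I_+$ and $j\in I_-$.

These variables are jointly Gaussian, $\E X_S=f(k)/2$, and
\[
2\Cov(X_S,X_{S'})=f(|S|/2)+f(|S'|/2)-f(k(x^S,x^{S'})).
\]
Thus $\Cov(X_{ij},X_{i'j'})$ equals $8\lambda^2$, $4\lambda^2$ or $b$ when the pairs share two, one or no vertices. For $i\in S_+$ and $j\in S_-$ we have $\Cov(X_{ij},X_S)=8\lambda^2-b(k-1)$. Summing gives
\begin{equation}\label{eq:mom}
\begin{gathered}
\E T_S=4\lambda^2k,\qquad \Var T_S=8\lambda^2k+b(k-1)^2,\\
\E Q_S=\tfrac12bk(k-1),\qquad \Var Q_S=\Cov(T_S,Q_S)=b(k-1)(2k-1).
\end{gathered}
\end{equation}
By matching covariances we can also write, on an enlarged probability space,
\begin{equation}\label{eq:rep}
X_{ij}=4\lambda^2+a(Z_i+Z_j)+\sqrt b\,(\xi+\xi_{ij}),\qquad a=\sqrt{4\lambda^2-b}.
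\end{equation}
Here the $Z_i$, $\xi$ and $\xi_{ij}$ are independent standard Gaussians, jointly Gaussian with all the $X_S$.

The point of the next estimate is that it keeps the small factor $\Pseq(\lambda)$.

\begin{lemma}\label{lem:moment}
Suppose $\max(k,np^2,\log n)\leqslant\kappa\leqslant n/\lambda^2$, and put $\theta=\lambda^{-1}\sqrt{n/\kappa}$. There is a constant $C_1$ such that, for $\ell\in\{1,2,3\}$,
\[
\sum_{S:\,|S|=2k}\E\big[\one_{\mathcal L}\,e^{-\theta(T_S-\ell Q_S)}\big]\leqslant\Pseq(\lambda)\,e^{C_1\kappa}\Big(\frac{np^2\kappa}{k^2}\Big)^k .
\]
\end{lemma}

\begin{proof}
For a pair $(i_0,j_0)\in I_+\times I_-$ define
\[
\omega=\frac{4\lambda^2+\sqrt b\,(\xi+\xi_{i_0j_0})}{2a}-\lambda,\qquad V_i=\lambda+\omega+Z_i .
\]
Then $X_{i_0j_0}=a(V_{i_0}+V_{j_0})$. If $\mathcal L$ holds and $i_0,j_0$ minimize $Z$ on their sides, then $V$ is separated. At the cost of a factor $n^2$ we may therefore fix the pair and replace $\mathcal L$ by the event that $V$ is separated. The variable $\omega$ is independent of $Z$, with mean $O(\lambda/n)$ and variance $O(1/n)$.

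\emph{Change of measure.} Fix $S$. Put $\Lambda=a\sum_{i\in S}V_i$ and $G=\ell Q_S+\Lambda-T_S$, so that $T_S-\ell Q_S=\Lambda-G$. By \eqref{eq:rep}, $\Lambda-T_S$ is centered, independent of $Z$, and has variance $O(bk^2)$. The variable $T_S-a\sum_SZ_i$ also has variance $O(bk^2)$. By \eqref{eq:mom} and Cauchy--Schwarz,
\[
|\E G|+\Var G+\Big|\Cov\Big(a\sum_{i\in S}Z_i,G\Big)\Big|\leqslant Cbk^2 .
\]
Since $\theta\geqslant1$ and $\theta^2bk^2\leqslant Ck$, we have $\E e^{\theta G}\leqslant e^{Ck}$.

Tilt the measure by $e^{\theta G}/\E e^{\theta G}$. Covariances are unchanged, and $Z_i$ acquires the mean $v_i=\theta\Cov(Z_i,G)$. Bessel's inequality, the bound $a\geqslant\frac32\lambda$ and Cauchy--Schwarz give, under the tilted measure,
\begin{equation}\label{eq:shift}
\|v\|^2\leqslant Ck,\qquad\lambda\Big|\sum_{i\in S}v_i\Big|\leqslant Ck,\qquad|\E\omega|\leqslant C\sqrt{k/n}.
\end{equation}
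It remains to bound $\E[\one_{V\text{ separated}}\,e^{-\theta\Lambda}]$ under this measure. Condition on $\omega$. If $V$ is separated, so are its restrictions to $S$ and to $S^c$, and these restrictions are independent.

\emph{The coordinates outside $S$.} Their probability of being separated is a log-concave function of $(v_i)_{i\notin S}$, invariant under permutations of each side. It therefore does not decrease when the $v_i$ are replaced by their averages on $I_+\setminus S$ and $I_-\setminus S$. By \eqref{eq:shift} these averages are $O(\sqrt{k/n})$. By Lemma~\ref{lem:seq}(b) and (d), the probability is at most
\begin{equation}\label{eq:out}
\Pseq(\lambda)\exp\big(Ckp+Cnp(|\omega|+\sqrt{k/n})\big)\leqslant\Pseq(\lambda)\exp(C\kappa+Cnp|\omega|).
\end{equation}

\emph{The coordinates in $S$.} Choose the index $i_1$ minimizing $V$ on $S_+$, in $k$ ways, and let $u=V_{i_1}$. Separation means that $V_i=u+t_i$ on $S_+\setminus\{i_1\}$ and $V_i=-u+t_i$ on $S_-$, with all $t_i\geqslant0$. Then $\Lambda=a\sum t_i$. Since $\phi(\lambda+z)\leqslant pe^{-\lambda z}$ for all real $z$, the integral over $t_i$ for $i\in S_\pm$ is
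\[
\int_0^\infty\phi(\lambda+\omega+v_i\mp u-t)e^{-\theta at}dt\leqslant\frac{p\,e^{-\lambda(\omega+v_i\mp u)}}{\theta a-\lambda}.
\]
The product of these $2k-1$ bounds depends on $u$ only through $e^{-\lambda u}$, and $\E[e^{-\lambda V_{i_1}}\mid\omega]=\sqrt{2\pi}\,p\,e^{-\lambda(\omega+v_{i_1})}$. Also $\theta a-\lambda\geqslant\frac12\sqrt{n/\kappa}$. By \eqref{eq:shift}, the coordinates in $S$ contribute at most
\begin{equation}\label{eq:in}
k\sqrt n\,\Big(\frac{p^2\kappa}{n}\Big)^k\exp(Ck+2\lambda k|\omega|).
\end{equation}

\emph{Conclusion.} In the product of \eqref{eq:out} and \eqref{eq:in}, the coefficient of $|\omega|$ is $Cnp+2\lambda k\leqslant C\sqrt{n\kappa}$. By \eqref{eq:shift} and $\Var\omega=O(1/n)$, averaging over $\omega$ costs at most $e^{C\kappa}$. There are at most $(en/k)^{2k}$ sets $S$. The polynomial factors are absorbed in $e^{C\kappa}$ because $\kappa\geqslant\log n$.
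\end{proof}

\begin{definition}
A set $S$ is a \emph{competitor} if $X_S=T_S-Q_S\leqslant1/n$ or $T_S-2Q_S\leqslant k/n$.
\end{definition}

The first condition describes near ties with $x^*$. We will see that the second is satisfied by the output of local search.

\begin{lemma}\label{lem:rigid}
There are constants $R\geqslant4$ and $C_2$ with the following property. Suppose $R(np^2+\log n)\leqslant m\leqslant n/\lambda^2$, and put $D=C_2\lambda m^{3/2}/\sqrt n$. Let $\mathcal B$ be the event that some competitor with $k\leqslant\varepsilon n$ has $k>m$ or $X_S>D$. Then
\[
\PP[\mathcal L\cap\mathcal B]\leqslant e^{-m}\Pseq(\lambda).
\]
\end{lemma}

\begin{proof}
Take $R=e^{C_1+3}$ and $C_2=C_1+5$. We bound the contribution of each $k$.

If $m<k\leqslant n/\lambda^2$, use Markov's inequality and Lemma~\ref{lem:moment} with $\kappa=k$ and $\ell=1,2$. As $\theta\leqslant n$, the contribution is at most
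\[
2\Pseq(\lambda)\big(e^{C_1+1}np^2/k\big)^k\leqslant2e^{-2k}\Pseq(\lambda).
\]

If $k\leqslant m$, a competitor with $X_S>D>1/n$ satisfies $T_S-2Q_S\leqslant k/n$. Hence
\[
T_S-3Q_S=2(T_S-2Q_S)-X_S\leqslant2k/n-D .
\]
Use Lemma~\ref{lem:moment} with $\kappa=m$ and $\ell=3$, so that $\theta D=C_2m$. Since $(m/k)^{2k}\leqslant e^m$, the contribution is at most $e^{(C_1+3-C_2)m}\Pseq(\lambda)=e^{-2m}\Pseq(\lambda)$.

If $n/\lambda^2<k\leqslant\varepsilon n$, then $bk\leqslant\lambda^2$. By \eqref{eq:mom}, for $\ell=1,2$ the variable $T_S-\ell Q_S$ has mean at least $3\lambda^2k$ and variance at most $9\lambda^2k$. The contribution is at most $2(e\lambda^2)^{2k}e^{-\lambda^2k/3}\leqslant e^{-n/4}$.

Sum over $k$, using $\log n\leqslant m\leqslant n/20$ and Lemma~\ref{lem:seq}(a).
\end{proof}

\subsection{The proof -- reversing the comparison}

Return to the GWSBM or the GWPDSM, and put
\[
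m=\lceil4R(np^2+\log n)\rceil,\qquad\lambda'^2=\lambda^2-bm/4 .
\]
The quantity $\lambda^2m/n$ is as small as we wish. Hence $\lambda-\lambda'\leqslant C\lambda m/n\leqslant1/\lambda$ and $\phi(\lambda')\leqslant2p$. Moreover,
\begin{equation}\label{eq:rev}
f(k)-8\lambda'^2k=bk(2m+1-k)\geqslant-n^2\,\one_{k>2m}.
\end{equation}

For $t\in[0,1]$, let experiment $t$ consist of the two observations $\sqrt t\,\nu(x)+N$ and $\sqrt{1-t}\,\lambda'x+Z$, with independent noises. Let $L_t$ be its likelihood ratio. Its squared distances are $f_t(k)=tf(k)+8(1-t)\lambda'^2k$. It is a $(\lambda_t,tb)$-model with $\lambda'\leqslant\lambda_t\leqslant\lambda$. Lemma~\ref{lem:rigid} applies to it with the above $m$, and $\Pseq(\lambda_t)\leqslant\Pseq(\lambda)$. Write $\mathcal E=n^7e^{-m}\Pseq(\lambda)$.

\paragraph{The derivative estimate.} For $B\subseteq\Theta$, let $\Psi_t=(\sum_{x\in B}L_t(x)^q)^{1/q}$ with $q=n^4$. Then $\max_BL_t\leqslant\Psi_t\leqslant2^{1/n^3}\max_BL_t$. Let $\hat x$ maximize $L_t$ on $B$. Let $\mathcal T$ be the event that some $x'\in B$ has $k(\hat x,x')>m$ and $L_t(x')\geqslant e^{-1/n}L_t(\hat x)$.

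Outside $\mathcal T$, the labelings farther than $m$ from $\hat x$ have total $\pi$-weight at most $2^ne^{-n^3}$. Two labelings at distance more than $2m$ cannot both be within $m$ of $\hat x$. Also $\E_0\Psi_t\leqslant|\Theta|$. Therefore \eqref{eq:deriv}, \eqref{eq:rev} and a change of measure give
\begin{equation}\label{eq:d1}
\frac d{dt}\frac{\E_0\Psi_t}{|\Theta|}\geqslant-2n^6\Big(\max_{x\in\Theta}\PP_x[\hat x=x,\ \mathcal T]+2^ne^{-n^3}\Big).
\end{equation}

Suppose that, outside an event of $\PP_x$-probability at most $e^{-n}$, the condition $x\in B$ implies
\begin{equation}\label{eq:good}
\text{$B$ contains every swap of $x$, and $f_t(k(x,x'))\geqslant\lambda^2k(x,x')$ for all $x'\in B$.}
\end{equation}
Under \eqref{eq:good}, the event $\hat x=x$ implies $\mathcal L$. A witness for $\mathcal T$ is then either a competitor with $m<k\leqslant\varepsilon n$ or a violation of \eqref{eq:far}. By Lemma~\ref{lem:rigid}, the probability in \eqref{eq:d1} is at most $e^{-m}\Pseq(\lambda)+2e^{-n}$. Consequently
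\begin{equation}\label{eq:d2}
\frac d{dt}\frac{\E_0\Psi_t}{|\Theta|}\geqslant-\mathcal E .
\end{equation}

\paragraph{The GWPDSM.} Take $B=\Theta$. Condition \eqref{eq:good} holds for all $t$ by \eqref{eq:flow}. Integrating \eqref{eq:d2} gives
\begin{equation}\label{eq:int}
\Popt\geqslant(1-o(1))\Pseq(\lambda')-C\mathcal E .
\end{equation}

\paragraph{The GWSBM.} Here $f(n/2)=0$, so the global sign needs separate treatment. For $t\leqslant\frac12$ we have $f_t(k)\geqslant4\lambda'^2k$, and $B=\Theta$ still satisfies \eqref{eq:good}. Hence
\begin{equation}\label{eq:half}
|\Theta|^{-1}\E_0\max_\Theta L_{1/2}\geqslant(1-o(1))\Pseq(\lambda')-\mathcal E .
\end{equation}

For $t\geqslant\frac12$, split the first observation into the independent pieces $Y^0=\nu(x)/\sqrt2+N^0$ and $\sqrt{t-1/2}\,\nu(x)+N^1$. This does not change $f_t$. Let $z$ be a maximizer of the likelihood ratio $L^0$ of $Y^0$, with a uniformly random sign, and put
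\[
B=\{x'\in\Theta:k(x',z)\leqslant n/8\}.
\]
Conditionally on $(Y^0,z)$, apply Lemma~\ref{lem:comp} to the remaining two pieces, with weights $L^0(x)\one_{x\in B}$ and with time rescaled. This shows that \eqref{eq:d1} holds on $(\frac12,1)$ for this random set $B$.

By \eqref{eq:flow}, and by \eqref{eq:far} applied to $Y^0$, with $\PP_x$-probability at least $1-e^{-n}$ one of $\pm z$ is within $\varepsilon n$ swaps of $x$. If also $x\in B$, it must be $z$, since $k(x,z)+k(x,-z)=n/2$. Then $B$ contains every swap of $x$. As $B$ has diameter at most $n/4$, \eqref{eq:good} follows from \eqref{eq:flow}. Thus \eqref{eq:d2} holds on $(\frac12,1)$.

At the endpoints, \eqref{eq:succ} gives $2|\Theta|^{-1}\E_0\max_BL_1\leqslant\Popt$, and the random sign gives
\[
2\,\E_0\max_BL_{1/2}\geqslant\E_0\max_{B\cup(-B)}L_{1/2}\geqslant\E_0\max_\Theta L_{1/2}-\sum_{x\in\Theta}\PP_x[x\notin B\cup(-B)].
\]
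The last sum is at most $|\Theta|e^{-n}\leqslant|\Theta|\mathcal E$. Together with \eqref{eq:half}, this proves \eqref{eq:int} in the GWSBM as well.

\paragraph{Conclusion.} By Lemma~\ref{lem:seq}(b), $\Pseq(\lambda')\geqslant\Pseq(\lambda)e^{-C\lambda pm}$. Since $C\lambda p\leqslant\frac12$ and $m\geqslant16\log n$, we have $\mathcal E=o(\Pseq(\lambda'))$. So \eqref{eq:int} yields
\begin{equation}\label{eq:low}
\Popt\geqslant(1-o(1))\Pseq(\lambda)e^{-C\lambda pm}\geqslant(1-o(1))\Pseq(\lambda)e^{-m/2}.
\end{equation}
If $np^2\geqslant\log n$, then $\lambda pm$ and $\lambda m^{3/2}/\sqrt n$ are both $O(\Delta)$. Otherwise both are $O(\lambda(\log n)^{3/2}/\sqrt n)$. In either case
\begin{equation}\label{eq:size}
\lambda pm+\lambda m^{3/2}/\sqrt n\leqslant C\Delta+o(1).
\end{equation}
This proves Theorem~\ref{thm:lower}. \qed

\section{Spectral initialization and local search}\label{sec:alg}

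\subsection{A high probability event}

Let $W=(A-\E_{x^*}A)/\tau$. We use two standard facts \cite[Chapter 4]{Ver}. First, $\|W\|\leqslant C\sqrt n$ with probability at least $1-e^{-n}$. Second (Davis--Kahan), if $z$ is a unit vector, $t>0$ and $E$ is symmetric, then a leading unit eigenvector of $tzz^\top+E$ is within $C\|E\|/t$ of $\pm z$.

Assume $\|W\|\leqslant C\sqrt n$, and let $z$ be the normalized projection of $x^*$ onto $\one^\perp$. Up to a multiple of the identity, the compression of $A/\tau$ to $\one^\perp$ is $tzz^\top+E$, where $t\geqslant c\delta n\geqslant c\lambda\sqrt n$ and $\|E\|\leqslant\|W\|+\delta$. So one choice of sign has $\|u-z\|\leqslant C/\lambda$.

The two values of $z$ differ by at least $2/\sqrt n$. If rounding $u$ gives $x^S$, then $u_j\geqslant u_i$ for all $i\in S_+$ and $j\in S_-$. Matching $S_+$ with $S_-$ gives $\|u-z\|^2\geqslant2k/n$, so $k\leqslant Cn/\lambda^2$.

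The noise part of $X_S$ is a constant times $\delta(\zeta^\top W\zeta-\zeta'^\top W\zeta')$. Here $(\zeta,\zeta')=(x^*,x^S)$ in the GWSBM, and $\zeta,\zeta'$ are the indicators of their positive coordinates in the GWPDSM. Therefore
\[
X_S\leqslant4\lambda^2k+C\delta\|W\|\sqrt{kn}\leqslant Cn .
\]
Step 1 keeps the better candidate, so its output $x^0$ satisfies
\begin{equation}\label{eq:init}
\log L(x^*)-\log L(x^0)\leqslant Cn\leqslant\varepsilon\lambda^2n/8 .
\end{equation}

\subsection{The proof -- a change of measure}

Let $m$ be as in the proof of Theorem~\ref{thm:lower}, and let $D$ and $\mathcal B$ be as in Lemma~\ref{lem:rigid}. Suppose that $x^*$ maximizes $L$, and that \eqref{eq:far} and \eqref{eq:init} hold. Then $\mathcal L$ holds. Step 2 ends after at most $Cn^2$ swaps, at a labeling $\tilde x$ whose log-likelihood no swap increases by more than $1/n$.

In the GWSBM, choose the sign of $\tilde x$ so that $k(x^*,\tilde x)\leqslant n/4$. Since $L(\tilde x)\geqslant L(x^0)$, the bounds \eqref{eq:flow}, \eqref{eq:far} and \eqref{eq:init} give $k(x^*,\tilde x)\leqslant\varepsilon n$.

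If $\tilde x=x^S\neq x^*$, we claim that $S$ is a competitor. Match $S_+$ with $S_-$ into pairs $e_1,\dots,e_k$. The log-likelihood is a polynomial of degree at most two in the indicators of these $k$ swaps. Therefore
\[
\sum_{l=1}^k(X_{S\setminus e_l}-X_S)=\sum_{l=1}^kX_{e_l}-2X_S,
\]
where $X_\emptyset=0$. Each summand on the left is at least $-1/n$. Averaging over all matchings gives $T_S-2X_S\geqslant-k/n$, which is the condition $T_S-2Q_S\leqslant k/n$.

It follows that $L(\tilde x)\geqslant e^{-D}\max L$ unless $\mathcal B$ occurs. Almost surely $L$ has exactly $\chi$ maximizers. By \eqref{eq:succ} and Lemma~\ref{lem:rigid},
\[
\Palg=\frac1{|\Theta|}\sum_{x\in\Theta}\E_x\Big[\one_{x\text{ maximizes }L}\,\frac{L(\tilde x)}{\max L}\Big]
\geqslant e^{-D}\big(\Popt-e^{-m}\Pseq(\lambda)-2e^{-n}\big).
\]
By \eqref{eq:low} and Lemma~\ref{lem:seq}(a), the last bracket is $(1-o(1))\Popt$. By \eqref{eq:size}, $D\leqslant C\Delta+o(1)$. This proves Theorem~\ref{thm:alg}. \qed

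\section{The critical scaling}\label{sec:cor}

We prove Corollary~\ref{cor:main}. By \eqref{eq:scale} and Lemma~\ref{lem:seq}(b), $\Pseq(\lambda)/\Pseq(\lambda_*)=e^{O(\lambda p)}\to1$. The three theorems therefore give, for $P=\Popt$ and for $P=\Palg$,
\begin{equation}\label{eq:final}
c\Delta-o(1)\leqslant\log\frac{\Pseq(\lambda_*)}{P}\leqslant C\Delta+o(1),\qquad\Delta\asymp n^{1-3s}\sqrt{\log n}.
\end{equation}
If $s\geqslant1$, then $n\Pb(\lambda_*)\to0$, and (i) follows from Lemma~\ref{lem:seq}(a).

Now let $s<1$, so that $M:=2\sqrt{n_+n_-}\,\Pb(\lambda_*)\to\infty$. Put $h=\phi/\Phi$ and substitute $u=w/\lambda_*$ in \eqref{eq:seq}. This gives $\Pseq(\lambda_*)=\int g(w)e^{-\psi(w)}dw$, where
\[
g(w)=\frac{n_+}{\lambda_*}h\Big(\lambda_*-\frac w{\lambda_*}\Big),\qquad
\psi(w)=-n_+\log\Phi\Big(\lambda_*-\frac w{\lambda_*}\Big)-n_-\log\Phi\Big(\lambda_*+\frac w{\lambda_*}\Big).
\]
The function $\psi$ is convex. Uniformly for bounded $w$ we have $h(\lambda_*\mp w/\lambda_*)\sim\lambda_*\Pb(\lambda_*)e^{\pm w}$, and $h'(z)=-h(z)(z+h(z))$. Hence the minimizer $w_*$ of $\psi$ tends to $\frac12\log(n_-/n_+)$, and $\psi(w_*)\sim M$. Moreover, locally uniformly in $w$,
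\[
g(w)\sim\tfrac12Me^{w-w_*},\qquad\psi''(w)\sim M\cosh(w-w_*).
\]

By convexity, $\psi(w)-\psi(w_*)\geqslant cM\min(|w-w_*|,|w-w_*|^2)$ for all $w$. The function $\log h$ is concave, because $-(\log h)''(z)$ is the variance of a standard Gaussian conditioned to be below $z$. Its tangent line gives $g(w)\leqslant g(w_*)e^{2|w-w_*|}$ for all $w$. Dominated convergence in the variable $\sqrt M(w-w_*)$ now yields
\[
\Pseq(\lambda_*)\sim\frac M2\sqrt{\frac{2\pi}{M}}\,e^{-\psi(w_*)}=F_n .
\]
With \eqref{eq:final}, this proves (ii) and (iii). When $\gamma=\frac12$, the function $\psi$ is even, so $w_*=0$. Finally, $\Delta=o(M)$ and $M\sim n^{1-s}\sqrt{\gamma(1-\gamma)/(\pi s\log n)}$, which gives the last assertion. \qed

\end{document}
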